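# The Limits of Separability in PAC-Learning Unambiguous NTS Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark's PAC-learning theorem for unambiguous non-terminally separated (NTS) languages assumes that the context distributions of incongruent strings are separated by a constant $\nu>0$. We give an unambiguous NTS language over three letters for which no PCFG satisfies this assumption. For a given unambiguous NTS PCFG the assumption is undecidable, and when it holds there is no computable bound on $1/\nu$. On the other hand, every such PCFG of finite expected length has separation at least $\nu$ times the $\kappa$-th power of the frequency of the rarer string, for some $\nu$ and $\kappa$ that depend on the PCFG. No single $\kappa$ serves all of the languages. For fixed $\kappa$, small $\epsilon$ and $\nu\epsilon^\kappa$, and with the other parameters polylogarithmic, the sample complexity of learning without false positives is $\nu^{-2}\epsilon^{-1-2\kappa}$ up to logarithmic factors.

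## 1 Introduction

A distributional learner decides whether two substrings are interchangeable by comparing the contexts in which they occur. For this to work on a random sample, strings that differ in their possible contexts must also differ noticeably in their probable ones. For deterministic finite automata the corresponding requirement is distinguishability [RST98, CT04], which measures the difficulty of a target but excludes no language.

[Cla06] carried this approach over to context free grammars. It PAC-learns unambiguous NTS languages from positive data generated by a probabilistic context free grammar (PCFG), under a condition called $\nu$-separability. The theorem was later used to learn larger classes [LI10]. Clark observed that this condition may conceal a property of the language, and suspected that separability is not always polynomially bounded, but had no counter-example.

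In this paper we determine how much separation is available. We first construct an unambiguous NTS language that is not $\nu$-separable for any $\nu>0$, whichever grammar and probabilities are used to generate it. Clark's algorithm overgeneralises on this language for every fixed $\nu$ once the requested error is small enough. We also show that separability is undecidable, and that among separable unambiguous NTS PCFGs, $1/\nu$ has no computable bound in terms of the size of the PCFG.

We then identify a weaker condition that does always hold. In an unambiguous NTS language, incongruent strings can be told apart by a context of linear length. For an unambiguous NTS PCFG of finite expected length, their separation is therefore at least a polynomial in their frequency. The degree of this polynomial cannot be bounded over the class, even if we may choose any PCFG of finite expected length for each language. Finally we give an upper bound on the sample complexity in terms of the degree, and a lower bound with the same exponents for every learner that avoids false positives.

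## 2 Notation and Definitions

We write $\lambda$ for the empty string, $w^R$ for the reversal of $w$, and $|w|_u$ for the number of occurrences of $u$ in $w$. The elements of a language $L\subseteq\Sigma^*$ are its *sentences*, and $Sub(L)$ is the set of their nonempty substrings. A *context* of $u$ is a pair $(l,r)$ with $lur\in L$. Two strings are *congruent* if they have the same contexts.

### 2.1 Grammars

As in [Cla06], a grammar $G=\langle\Sigma,V,P,I\rangle$ has a set $I$ of initial symbols and no empty right hand sides, and every non-terminal is used in deriving some sentence. A *sentential form* is a string over $\Sigma\cup V$ derived from an initial symbol. We write $\ell$ for the greatest length of a right hand side. The grammar is *unambiguous* if each sentence has one derivation tree.

**Definition 1** ([BS85]). *$G$ is NTS if, for all non-terminals $A,B$, the derivations $A\Rightarrow^*\alpha\beta\gamma$ and $B\Rightarrow^*\beta$ imply $A\Rightarrow^*\alpha B\gamma$.*

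All of our examples are checked with the following test.

**Lemma 1.** *Suppose that distinct productions have distinct right hand sides, none of them a single non-terminal, and that each sentential form contains at most one occurrence of a right hand side. Then $G$ is unambiguous and NTS.*

*Proof.* A string derived from a non-terminal is part of a sentential form, so it contains at most one such occurrence. The last step of any nonempty derivation of the string must create that occurrence. Undoing steps one at a time, we see that the string determines its derivation. We also see that $A\Rightarrow^*\alpha\beta\gamma$ and $B\to\beta$ imply $A\Rightarrow^*\alpha B\gamma$. Induction on the length of $B\Rightarrow^*\beta$ gives the NTS property. QED

### 2.2 Distributions

Let $D$ be a distribution with support $L$ and finite expected length. The *frequency* $O(u)$ is the probability that a sentence contains $u$. For $u\in Sub(L)$ we put
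$$E[u]=\sum_{l,r}D(lur),\qquad C_u(l,r)=\frac{D(lur)}{E[u]}.$$
We call $C_u$ the *context distribution* of $u$, and write $\|\cdot\|$ for the $L_\infty$ norm. The *relative weight* of a context of $u$ is $C_u(l,r)/\|C_u\|$.

### 2.3 PCFGs

Our PCFGs are consistent and give positive probability to every production and initial symbol. They need not be unambiguous or NTS unless we say so. The next lemma is a standard fact about branching processes.

**Lemma 2.** *Suppose that a PCFG has finite expected length, or that none of its non-terminals derives a string containing two copies of itself. Then $\sum_w D(w)z^{|w|}<\infty$ for some $z>1$. In particular $O(u)\le Cz^{-|u|}$ for some constant $C$.*

*Proof.* Let $M_{AB}$ be the expected number of $B$'s produced by one step from $A$, and $t_A$ the expected number of terminals. Under the first hypothesis $\sum_kM^kt$ is finite. Since $\sum_{k<|V|}M^kt$ is strictly positive, $\sum_kM^k$ converges. Under the second hypothesis each irreducible diagonal block of $M$ has row sums at most 1. One of these is less than 1 because derivations terminate, so again $\sum_kM^k$ converges.

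Let $y=\sum_kM^k\mathbf 1$, so that $My=y-\mathbf 1$. Let $F$ be the vector of generating functions for the non-terminals produced in one step. For small $s>0$, the vector $x=\mathbf 1+2sy$ satisfies
$$(1+s)F(x)=x-s\mathbf 1+\mathcal O(s^2)\le x.$$
By induction on the height of trees, $x$ bounds the expectation of $(1+s)^J$, where $J$ is the number of steps in a derivation. The yield has length at most $\ell J$. QED

## 3 Learnability and Parameters

A learner receives independent sentences from $D$, together with bounds on the parameters. With probability at least $1-\delta$ it must output a language $H$ with $H\subseteq L$ and $D(L\setminus H)\le\epsilon$. This is the criterion of [Cla06].

A PCFG is *$\mu_1$-distinguishable* if every non-terminal has a yield of probability greater than $\mu_1$. It is *$\mu_2$-reachable* if every non-terminal has a yield $u$ with $\|C_u\|>\mu_2$. Both hold for small enough constants. Our concern is with the third parameter. Put
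$$\operatorname{sep}(u,v)=\frac{\|C_u-C_v\|}{\min(\|C_u\|,\|C_v\|)}.$$

**Definition 2.** *For $0<\nu\le1$ and $\kappa\ge0$, a distribution is $(\nu,\kappa)$-separable if all incongruent $u,v\in Sub(L)$ satisfy*
$$\operatorname{sep}(u,v)\ge\nu\min(O(u),O(v))^\kappa .$$

We call $\kappa$ the *degree*. Clark's $\nu$-separability is the case $\kappa=0$.

**Lemma 3.** *(a) If $u$ has a context of relative weight $t$ that is not a context of $v$, then $\operatorname{sep}(u,v)\ge t$. In particular, strings with no common context have separation at least 1.*

*(b) Suppose $u$ has exactly two contexts, giving sentences $s$ and $s'$, and the first of these contexts is the only context of $v$. Then $u$ and $v$ are incongruent, and $\operatorname{sep}(u,v)=\min(1,D(s')/D(s))$.*

*Proof.* In (a) we have $\|C_u-C_v\|\ge t\|C_u\|$. In (b), with $q=D(s')/D(s)$, the two distributions are $(1,q)/(1+q)$ and $(1,0)$. QED

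We also recall Clark's algorithm **PACCFG**. Given $N$ sentences and thresholds $m_0$ and $\mu_3$, it forms the set $U$ of strings found in at least $m_0$ of them, with empirical context distributions $\hat C_u$. It links $u,v\in U$ if both empirical norms exceed $\mu_2/2$ and $\|\hat C_u-\hat C_v\|<2\mu_3$. The connected components $[u]$ are the non-terminals, and those containing a sample sentence are initial. The productions are $[a]\to a$ for letters $a\in U$, and $[uv]\to[u][v]$ for $uv\in U$. In [Cla06], $\mu_3=\nu\mu_2/16$ and $N/m_0$ is proportional to $1/\epsilon$.

## 4 Inseparable Languages

### 4.1 A Language with Three Letters

Let $L_0$ consist of the sentences
$$s_n=ca^nca^{2n}c,\qquad t_n=ca^nda^{2n}d\qquad(n\ge1).$$
It has the following grammar, which is unambiguous and NTS by Lemma 1:
$$S\to cAc\mid cBd,\qquad A\to aAaa\mid acaa,\qquad B\to aBaa\mid adaa .$$

**Lemma 4.** *In a grammar for $L_0$, no non-terminal derives a string containing two copies of itself.*

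*Proof.* Every sentence has exactly three letters other than $a$. Suppose $A\Rightarrow^*xAy$ with $xy$ a nonempty terminal string. Then $x,y\in a^*$. If $A$ had a yield in $a^*$, pumping would lengthen just one of the two runs of a sentence. So every yield of $A$ contains a $c$ or a $d$. A non-terminal that derives two copies of itself is of this kind. It also derives four copies, giving a sentence with four such letters. QED

By Lemma 2, every PCFG for $L_0$ therefore has finite expected length and exponential tails.

**Theorem 1.** *For every PCFG with language $L_0$ there is a $\rho<1$ such that, for infinitely many $n$, the incongruent strings $ca^{2n}c$ and $da^{2n}d$ have separation at most $\rho^n$. Hence no PCFG for $L_0$ is $\nu$-separable for any $\nu>0$.*

*Proof.* The string $u=ca^{2n}c$ occurs only at the end of $s_n$ and at the start of $s_{2n}$. The string $v=da^{2n}d$ occurs only at the end of $t_n$. They share the context $(ca^n,\lambda)$, so Lemma 3(b) gives
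$$\operatorname{sep}(u,v)\le D(s_{2n})/D(s_n).$$
By Lemma 2, $D(s_n)\le C\rho^{2n}$ for some $\rho<1$. If the ratio above exceeded $\rho^n$ for all large $n$, multiplying the ratios would give $D(s_n)\ge C'\rho^n$ along the powers of two, for some $C'>0$. This is a contradiction. QED

The algorithm fails here, and not just its analysis.

**Corollary 1.** *Fix a PCFG for $L_0$, and fix all the parameters given to* **PACCFG** *except $\epsilon$. As $\epsilon\to0$, the probability that the hypothesis contains a string outside $L_0$ tends to 1.*

*Proof.* Choose $n$ with $D(s_{2n})/D(s_n)<\mu_3$. Both $N$ and $N/m_0$ tend to infinity. So with probability tending to 1, the sentences $s_n,t_n,s_{2n}$ are in the sample and in $U$, and $ca^{2n}c$ is linked to $da^{2n}d$. The initial symbol $[s_{2n}]$ then derives $da^{2n}da^{4n}c$. QED

### 4.2 Higher Degrees

This argument does not bound the degree, because a PCFG may make $t_n$ extremely rare. We now arrange that the sentences playing the role of $t_n$ are also forced to be frequent.

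Let $K\ge2$ be an integer, and write $Z_n=ba^nc$. The language $L_K$ consists of the two sentences $efd_1h$ and $cefd_2h$ and, for $n\ge1$, the sentences
$$p_n=Z_n\,ef\,Z_{Kn}\,e,\qquad q_n=Z_n\,g\,Z_{Kn}\,e,\qquad p'_n=ef\,Z_n\,efh,\qquad q'_n=cef\,Z_n\,gh .$$
Lemma 1 applies to its grammar
$$S\to bAce\mid bBce\mid efbX\mid cefbY\mid efd_1h\mid cefd_2h,$$
$$A\to aAa^K\mid acefba^K,\qquad B\to aBa^K\mid acgba^K,$$
$$X\to aX\mid acefh,\qquad Y\to aY\mid acgh .$$

Put $m=Kn$. The string $Z_m$ occurs once in each of $p_n,q_n,p'_m,q'_m,p_m,q_m$, and nowhere else. Inspecting these six occurrences gives the table below. In each row $u$ occurs only in $s$ and $s'$, and $v$ occurs only in $t$, in the context that $u$ has in $s$.

| $u$ | $s$ | $s'$ | $v$ | $t$ | common context |
|---|---|---|---|---|---|
| $efZ_me$ | $p_n$ | $p'_m$ | $gZ_me$ | $q_n$ | $(Z_n,\lambda)$ |
| $cefZ_m$ | $p_n$ | $q'_m$ | $cgZ_m$ | $q_n$ | $(ba^n,e)$ |
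| $Z_mef$ | $p'_m$ | $p_m$ | $d_1$ | $efd_1h$ | $(ef,h)$ |
| $Z_mg$ | $q'_m$ | $q_m$ | $d_2$ | $cefd_2h$ | $(cef,h)$ |

**Theorem 2.** *If a PCFG with language $L_K$ and finite expected length is $(\nu,\kappa)$-separable for some $\nu>0$, then $\kappa\ge\sqrt K-1$.*

*Proof.* By Lemma 3(b), each row gives
$$D(s')\ge\nu D(s)\min(D(s),D(t))^\kappa .$$
Let $x_n=\min(D(p_n),D(q_n))$, and let $\gamma$ be the smaller of the probabilities of the two short sentences. The first two rows give $D(p'_m),D(q'_m)\ge\nu x_n^{1+\kappa}$. The last two then give
$$x_{Kn}\ge\nu\gamma^\kappa\left(\nu x_n^{1+\kappa}\right)^{1+\kappa}.$$
Thus $\log(1/x_{Kn})\le(1+\kappa)^2\log(1/x_n)+C$ for a constant $C$, and so
$$\log(1/x_{K^j})=\mathcal O\left(j(1+\kappa)^{2j}\right).$$
By Lemma 2 the left hand side is $\Omega(K^j)$. Therefore $(1+\kappa)^2\ge K$. QED

## 5 Undecidability

We next consider the separability of a given PCFG. We use the following form of Post's correspondence problem [Pos46]. An instance consists of morphisms $h_1,h_2$ on $\Gamma^*$ and strings $y_1,y_2,z_1,z_2$. A *solution* is an $x\in\Gamma^*$ with $y_1h_1(x)z_1=y_2h_2(x)z_2$.

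**Lemma 5.** *From a deterministic Turing machine one can compute an instance whose solutions correspond one-to-one with the accepted inputs, each solution being at least as long as the corresponding run.*

*Proof.* This is the usual encoding of computation histories. Take a rewriting system that starts from $q_0$, writes an arbitrary input, simulates the machine, and on acceptance erases the tape in a fixed order, leaving $q_f$. Each side of each rule has exactly one state symbol. Let $\Gamma$ consist of the rules $(\alpha,\beta)$, the pairs $(a,a)$ for tape symbols $a$, and $(\#,\#)$. Let $h_1,h_2$ be the projections, and use the equation $h_1(x)\,q_f\#=q_0\#\,h_2(x)$.

Cut a solution at the letters $(\#,\#)$. The last piece must be empty. The others, $x_1,\dots,x_k$, satisfy $h_1(x_1)=q_0$, $h_1(x_{i+1})=h_2(x_i)$ and $h_2(x_k)=q_f$. Counting state symbols, each contains exactly one rule. So solutions correspond exactly to derivations of $q_f$ from $q_0$. QED

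Given an instance, for $t\in\{1,2\}$ define
$$g_{1t}(x)=\bar x,\qquad g_{2t}(x)=y_th_t(x)z_t,\qquad g_{3t}(x)=e_t,$$
where $\bar x$ is a copy of $x$ in a new alphabet and $e_1,e_2$ are new letters. We may assume that none of these strings uses letters of $\Gamma$. Each $g_{mt}(x)$ has the form $y_{mt}h_{mt}(x)z_{mt}$ for a morphism $h_{mt}$. Using further new letters, we take as sentences all strings
$$p_m\,[_t\;x\;]_t\,c_m\;g_{mt}(x)^R\qquad(x\in\Gamma^*,\ m\in\{1,2,3\},\ t\in\{1,2\}).$$
We call $m$ the *mode* and $c_m$ the *centre*. Lemma 1 applies to the grammar
$$S\to p_m\,[_t\,A_{mt}\,y_{mt}^R,\qquad A_{mt}\to a\,A_{mt}\,h_{mt}(a)^R\quad(a\in\Gamma),\qquad A_{mt}\to\;]_t\,c_m\,z_{mt}^R .$$
In modes 1 and 2 we give these three kinds of production the probabilities $\frac3{16},\frac1{2|\Gamma|},\frac12$. In mode 3 we use $\frac18,\frac1{4|\Gamma|},\frac34$. A sentence then has probability $\frac3{32}(2|\Gamma|)^{-|x|}$, with an extra factor $2^{-|x|}$ in mode 3. Taking $x=\lambda$ shows that the PCFG is $\frac1{11}$-distinguishable and $\frac13$-reachable.

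**Lemma 6.** *For $0<\nu\le1$, this PCFG is $\nu$-separable if and only if every solution $x$ satisfies $2^{-|x|}\ge\nu$.*

*Proof.* By Lemma 3(a) we need only consider distinct $u,v$ with a common context $(l,r)$. A sentence has one mode letter $p_m$, one opening bracket, one closing bracket and one centre, so $u$ and $v$ contain the same kinds of marker. If $l$ contained the closing bracket it would determine the sentence, and we would have $u=v$. There remain three cases.

*Case 1: $l=\lambda$.* If $u$ and $v$ contain closing brackets, each has only one context, and they are congruent. Otherwise $r$ fixes $m$ and $t$, and we have $u=p_m[_t\,x$ and $v=p_m[_t\,x'$. The common context forces $h_{mt}(x)=h_{mt}(x')$, so they are again congruent.

*Case 2: $l\ne\lambda$, and $u,v$ contain the centre.* Here $l$ fixes $m$. If $u$ and $v$ contain opening brackets, each has only one context, and they are congruent. Otherwise $l$ also fixes $t$. Write $u=x\,]_t\,c_m\,\omega$, and drop the subscripts $mt$. The contexts of $u$ are the pairs $(p_m[_t\,x_0,\ r')$ for which
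$$r'\left((y\,h(x_0))^R\right)^{-1}=\omega^{-1}(h(x)z)^R$$
in the free group. This condition depends on $u$ only through the right hand side. The common context makes that element the same for $u$ and $v$, so they are congruent.

*Case 3: $u$ and $v$ lie within the bracketed part.* Suppose they still differ when brackets are deleted. Changing the mode to 1 never lowers the probability of a sentence, so $u$ has a context of relative weight 1 in mode 1. That context contains a copy of everything between the brackets, so it is not a context of $v$. Hence $\operatorname{sep}(u,v)\ge1$.

Otherwise $u$ and $v$ differ only in the index $t$. Since they have a common context, they are $[_1x]_1$ and $[_2x]_2$ for some $x$. For every $x$ these two strings have three contexts each, with relative weights $1,1,2^{-|x|}$. The contexts agree in mode 1 and differ in mode 3. They agree in mode 2 exactly when $x$ is a solution. So the strings are incongruent, with separation $2^{-|x|}$ if $x$ is a solution and 1 otherwise. QED

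**Theorem 3.** *Consider the unambiguous linear NTS PCFGs with seven non-terminals and rational probabilities that are $\frac1{11}$-distinguishable and $\frac13$-reachable.*

*(a) It is $\Sigma^0_2$-hard to decide whether such a PCFG is $\nu$-separable for some $\nu>0$.*

*(b) There is no computable $f$ such that every separable one of description length $s$ is $1/f(s)$-separable.*

*Proof.* By Lemmas 5 and 6, the PCFG built from a machine is separable exactly when the machine accepts finitely many inputs. That property is $\Sigma^0_2$-complete [Soa87]. For (b), first modify the machine to reject all nonempty inputs. The PCFG is then always separable, and an accepting run on the empty input has length at most $\log_2f(s)$. This would decide the halting problem. QED

## 6 Short Contexts

We now show that the exponential decay in Theorem 1 is the worst possible. Fix an unambiguous NTS grammar $G$; constants in this section depend on $G$. There is no production $A\to B$ between non-terminals, since the NTS property would give $B\Rightarrow^*A$ and hence ambiguity.

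Let $\Delta=\Sigma\cup V$, and let $\hat L$ be the set of sentential forms. For every production $A\to\alpha$,
$$\gamma A\zeta\in\hat L\iff\gamma\alpha\zeta\in\hat L. \tag{1}$$
Each sentential form has only one tree, as we see by expanding its non-terminals in a fixed way. A string is *irreducible* if it contains no right hand side. For $u\in\Delta^+$, let $T_u$ be the set of pairs $(l,r)$ of irreducible strings with $lur\in\hat L$.

**Lemma 7.** *Let $lur\in\hat L$. Then $(l,r)\in T_u$ if and only if every internal node of the tree of $lur$ lies above some leaf of the displayed occurrence of $u$.*

*Proof.* If an internal node misses $u$, a lowest internal node at or below it exhibits a right hand side in $l$ or $r$. Conversely, suppose $l$ or $r$ contains a right hand side. By (1) we may contract it and then expand it again. This gives a tree for $lur$ with an internal node that misses $u$, and there is only one tree. QED

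Let $\mathcal R=\mathbb Q\langle\langle\Delta\rangle\rangle$ be the ring of formal series in the noncommuting variables $\Delta$. A function $F:\Delta^*\to\mathcal R$ has *dimension* $s$ if
$$F(a_k\cdots a_1)=\alpha M(a_1)\cdots M(a_k)\beta$$
for some $s\times s$ matrices $M(a)$, row vector $\alpha$ and column vector $\beta$ over $\mathcal R$. Taking direct sums shows that dimensions add when we subtract two functions. The next argument is due to Harju and Karhumäki [HK91].

**Lemma 8.** *If $F$ has dimension $s$ and is not identically zero, then $F(l)\ne0$ for some $l$ with $|l|<s$.*

*Proof.* Free groups admit two-sided invariant total orders. Over any group with such an order, the series with rational coefficients and well-ordered support form a division ring [Neu49]. Order the free group on $\Delta$ by exponent sum, breaking ties with an invariant order. Then $\Delta^*$ is well-ordered, so $\mathcal R$ embeds in a division ring.

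Over this division ring, let $W_j$ be the right span of the vectors $M(a_1)\cdots M(a_k)\beta$ with $k\le j$. Since $W_{j+1}=W_0+\sum_aM(a)W_j$, these spaces increase strictly until they become constant. So $W_{s-1}$ contains all of the vectors, and $\alpha$ cannot vanish on it. QED

**Lemma 9.** *The function $F_u(l)=\sum_{r:(l,r)\in T_u}r$ has dimension $\mathcal O(|u|)$.*

*Proof.* Write $u=u_1\cdots u_n$. We build a weighted automaton that follows the path from the leaf $u_1$ to the root, reading $l$ from right to left. A state $(X,i)$ means that the current node has label $X$, and that the symbols of $u$ at or below it are $u_1\cdots u_i$. The initial state is $(u_1,1)$, and the final states are $(S,n)$ for $S\in I$.

For each production $Y\to\gamma X\zeta$ with a marked symbol $X$, and each $i\le j$, a transition from $(X,i)$ to $(Y,j)$ reads $\gamma$. Its weight is the sum of the strings $r$, taken over all forests such that

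- the roots spell $\zeta$ and the leaves spell $u_{i+1}\cdots u_j\,r$;
- every internal node lies above one of $u_{i+1},\dots,u_j$;
- $r=\lambda$ if $j<n$.

In a tree of the kind described in Lemma 7, all siblings to the left of the path are leaves. Such trees therefore correspond one-to-one with accepting paths together with a choice of forest for each transition. The strings $r$ along the path concatenate to the right context. Since trees are unique, the total weight of the paths reading $l$ is $F_u(l)$.

To read $\gamma$ one symbol at a time, add a chain of states for each $(X,i)$ and each marked production. Only the last step of the chain chooses $j$ and carries the weight, so there are still $\mathcal O(n)$ states.

Finally let $Q$ be the matrix of the transitions that read $\lambda$. Each of these increases $i$, or has a weight with no constant term, or leaves a state labelled by a terminal. No transition enters a state labelled by a terminal. So the constant part of $Q$ is nilpotent, and $Q^*=\sum_kQ^k$ converges in $\mathcal R$. Multiplying the initial vector and each letter matrix on the right by $Q^*$ removes these transitions. QED

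**Proposition 1.** *Any two incongruent strings $u,v\in\Sigma^+$ are distinguished by a context of length $\mathcal O(|u|+|v|)$.*

*Proof.* Take a distinguishing context, and contract right hand sides until both parts are irreducible. By (1) the result shows that $T_u\ne T_v$. Lemmas 8 and 9 then give an $l$ of length $\mathcal O(|u|+|v|)$ with $F_u(l)\ne F_v(l)$.

Fix this $l$. Apply the mirror image of Lemma 9 to the string $lu$ and take constant terms, which is a ring homomorphism. This shows that the indicator function of
$$\{r: r\text{ is irreducible and }lur\in\hat L\},$$
with $r$ read from left to right, has dimension $\mathcal O(|lu|)$. The same holds for $lv$, and the two functions differ. By Lemma 8 they differ at some $r$ of length $\mathcal O(|u|+|v|)$.

Now replace each non-terminal in $l$ and $r$ by a fixed yield. By (1) the context still distinguishes $u$ from $v$. QED

**Theorem 4.** *For every unambiguous NTS PCFG of finite expected length there is a $\sigma>0$ such that $\operatorname{sep}(u,v)\ge\sigma^{|u|+|v|}$ for all incongruent $u,v\in Sub(L)$. The PCFG is $(\nu,\kappa)$-separable for some $\nu>0$ and finite $\kappa$.*

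*Proof.* The context in Proposition 1 completes one of the two strings to a sentence $w$ of length $\mathcal O(|u|+|v|)$. Its derivation has fewer than $2|w|$ steps. So $D(w)\ge\pi^{2|w|}$, where $\pi$ is the least probability of a production or initial symbol. The relative weight of the context is at least $D(w)$, and Lemma 3(a) gives the first claim.

By Lemma 2, $\min(O(u),O(v))\le Cz^{-(|u|+|v|)/2}$ with $C\ge1$ and $z>1$. Choose $\kappa$ with $z^{-\kappa/2}\le\sigma$, and put $\nu=C^{-\kappa}$. QED

## 7 Bounds

### 7.1 Upper Bound

The algorithm needs only new thresholds. Rare long sentences can dominate the denominator $E[u]$, so we use a tail parameter $\Lambda\ge1$ with $\sum_wD(w)e^{|w|/\Lambda}\le2$, in place of the second moment bound of [Cla06]. By Lemma 2, such a $\Lambda$ exists whenever the expected length is finite. Put
$$\theta=\frac{\epsilon\mu_1^\ell}{|V|+|P|},\qquad \nu'=\nu(\theta/4)^\kappa,\qquad \mu_3=\frac{\nu'\mu_2}{16},\qquad m_0=\frac{\theta N}2 .$$
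The notation $\tilde{\mathcal O}$ hides logarithmic factors, including those in $|\Sigma|$ and $1/\delta$.

**Proposition 2.** *For some $N=\tilde{\mathcal O}(\Lambda^2\theta^{-1}\mu_3^{-2})$, the following hold with probability at least $1-\delta$. Every string of frequency at least $\theta$ is in $U$, and every sentence of probability at least $\theta$ is in the sample. Every $u\in U$ has $O(u)\ge\theta/4$ and $\|\hat C_u-C_u\|<\mu_3$.*

*Proof.* Let $\eta=\mu_3/20$. For a large absolute constant $c$, put $T=c\Lambda\log(N\Lambda/\delta)$ and choose $N\ge cT^2\log(2|\Sigma|)/(\theta\eta^2)$. Then
$$\sum_{|w|>T}|w|D(w)\le2(T+\Lambda)e^{-T/\Lambda}\le\frac{\delta}{2N}\le\eta\theta .$$
So with probability at least $1-\delta/2$, no sample sentence is longer than $T$.

For each $u$ with $|u|\le T$ consider three statistics of a sentence $w$: the indicator that $w=u$, the indicator that $w$ contains $u$, and $|w|_u$. Set them to zero when $|w|>T$. They now lie in $[0,T]$, and their means have changed by at most $\eta\theta$. By the Chernoff bound, the average of such a statistic with mean $x$ deviates by more than $\eta\max(x,\theta)$ with probability at most $2e^{-\eta^2\theta N/(3T)}$. The union of these events has probability at most $\delta/2$.

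Thus each quantity $x$ among $D(u),O(u),E[u]$ is estimated to within $2\eta\max(x,\theta)$. This also holds for $|u|>T$, where the estimate is zero. All claims but the last follow. For $u\in U$ we have $E[u]\ge\theta/4$, so the numerator and denominator of $C_u(l,r)$ both have error at most $8\eta E[u]$. The quotient has error at most $16\eta/(1-8\eta)<\mu_3$. QED

**Theorem 5.** *Fix $\kappa$. With these thresholds,* **PACCFG** *learns every $\mu_1$-distinguishable, $\mu_2$-reachable, $(\nu,\kappa)$-separable unambiguous NTS PCFG with tail parameter $\Lambda$, in time polynomial in the total length of the sample, from*
$$\tilde{\mathcal O}\left(\frac{\Lambda^2}{\mu_2^2\nu^2}\left(\frac{|V|+|P|}{\epsilon\mu_1^\ell}\right)^{1+2\kappa}\right)$$
*sentences.*

*Proof.* Given Proposition 2, this is Clark's argument. Linked strings have true norms above $\mu_2/4$ and true distance below $4\mu_3$, so their separation is less than $\nu'$. Their frequencies are at least $\theta/4$, so they are congruent. By induction, every string derived from $[u]$ is congruent to $u$. Hence the hypothesis is contained in $L$.

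All yields of a non-terminal $A$ have the same context distribution [Cla06, Lemma 1], and its norm exceeds $\mu_2$. Those in $U$ therefore lie in one component $\phi(A)$. Put $\phi(a)=a$ for terminals. Call a production or initial symbol *frequent* if a random derivation uses it with probability above $\epsilon/(|V|+|P|)$.

For a frequent production $A\to X_1\cdots X_k$, concatenate the most probable yields of the $X_i$. Conditioning on the first use of the production in a leftmost derivation shows that this string has frequency at least $\theta$. It and its substrings are thus in $U$, and $\phi(A)\Rightarrow^*\phi(X_1)\cdots\phi(X_k)$ in the hypothesis. Similarly, $\phi(S)$ is initial for every frequent initial symbol $S$. So the hypothesis misses only sentences that use something infrequent, and these have total probability at most $\epsilon$. QED

### 7.2 Lower Bound

We use the familiar device of deleting one string from a finite language, and add just enough evidence of the deletion to make the distribution separable. Let $\epsilon\le1/40$ and put
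$$\beta=\nu(20\epsilon)^\kappa,\qquad k=\lceil2\log_2(1/\beta)\rceil .$$
We assume that $\beta$ is below an absolute constant, so that $k\ge7$ and $k^2\beta\le1/2$.

The alphabet has *bits* $0_j,1_j$ for $1\le j\le k$, and a letter $f$. For $0\le i\le j\le k$ it also has *entries* $s_i$ and (if $i<j$) $z_{ij}$, and *exits* $e^+_{ij},e^-_{ij}$. Let $Y_{ij}$ contain the strings formed by $s_i$ followed by bits with indices $i+1,\dots,j$. It also contains those formed by some $z_{ih}$, with $i<h\le j$, followed by bits with indices $h+1,\dots,j$.

Give each bit weight $1/2$, each $s_i$ weight 1 and each $z_{ij}$ weight $1/k$. Let $\operatorname{wt}(y)$ be the product of the weights of the letters of $y$. Each $Y_{ij}$ has total weight at most 2. Define a reference distribution by
$$D_*(y)=4\epsilon\operatorname{wt}(y)\quad(y\in Y_{0k}),\qquad D_*(ye^\pm_{ij})=4\epsilon\operatorname{wt}(y)/k^2\quad(y\in Y_{ij}).$$
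These sentences have total probability at most $20\epsilon$. The rest goes to the sentence $f$.

For a string of bits $x=x_1\cdots x_k$, let $y^x_{ij}=s_ix_{i+1}\cdots x_j$. We obtain $D_x$ from $D_*$ in two steps. We multiply the probability of each $y^x_{ij}e^\pm_{ij}$ by $1\pm k^2\beta$. We then delete the sentence $y^x_{0k}$, giving its probability to $f$.

**Lemma 10.** *$D_x$ is generated by an unambiguous NTS PCFG with $\ell=2$, for which $|\Sigma|,|V|,|P|,\Lambda,1/\mu_1$ and $1/\mu_2$ are all $\mathcal O(k^2)$.*

*Proof.* Let $W_{ii}$ stand for $s_i$, and let $x'_j$ be the bit opposite to $x_j$. The non-terminals are $S$ and, for $i<j$, $W_{ij}$ and $A_{ij}$. The initial symbols are $S$ and $A_{0k}$. The productions, omitting any that mention $A_{ii}$, are
$$W_{ij}\to W_{i,j-1}x_j,\qquad A_{ij}\to z_{ij}\mid W_{i,j-1}x'_j\mid A_{i,j-1}0_j\mid A_{i,j-1}1_j,$$
$$S\to f\mid W_{ij}e^\pm_{ij}\mid A_{ij}e^\pm_{ij}.$$
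Lemma 1 applies. The only yield of $W_{ij}$ is $y^x_{ij}$, and $A_{ij}$ generates the rest of $Y_{ij}$. We obtain $D_x$ by choosing the productions of $A_{ij}$ in proportion to the total weight of their yields, and the productions of $S$ and the initial symbols in proportion to their mass under $D_x$.

The yield $z_{ij}$ of $A_{ij}$ has probability at least $1/(2k)$, and the yield $f$ of $S$ has probability at least $1/2$. For $y\in Y_{ij}$ we have $E[y]\le8\epsilon\operatorname{wt}(y)$, so $C_y(\lambda,e^+_{ij})\ge1/(2k^2)$. Also $\|C_f\|=1$, and no sentence is longer than $k+2$. QED

**Lemma 11.** *$D_x$ is $(\nu,\kappa)$-separable.*

*Proof.* Call a substring *closed* if it ends in an exit or is $f$. The contexts of a closed string are either $(\lambda,\lambda)$ alone, or all pairs $(l,\lambda)$ with $l$ in one set $Y_{ih}$. So two closed strings are congruent or have no common context.

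Now let $u,v$ be incongruent with $u$ not closed. Then $O(u)\le20\epsilon$, so it suffices to show that $\operatorname{sep}(u,v)\ge\beta$. Every sentence containing $u$ has probability at most $4\epsilon\operatorname{wt}(u)$. Put $l=\lambda$ if $u$ begins with an entry, and $l=s_i$ if it begins with a bit of index $i+1$. Then $lu$ lies in some $Y_{ij}$, and the context $(l,e^+_{ij})$ has relative weight at least $1/k^2\ge\beta$. If it is not a context of $v$, Lemma 3(a) applies.

Otherwise $lv\in Y_{ij}$ too. If neither $lu$ nor $lv$ were $y^x_{ij}$, then neither $u$ nor $v$ would occur in the deleted sentence, and they would be congruent. So by symmetry we may assume $lu=y^x_{ij}\ne lv$. On the two contexts $(l,e^\pm_{ij})$, the values of $C_v$ are equal, while those of $C_u$ differ by at least $2\beta\|C_u\|$. Hence $\|C_u-C_v\|\ge\beta\|C_u\|$. QED

**Theorem 6.** *Let $\epsilon\le1/40$, and let $\nu(20\epsilon)^\kappa$ be below a suitable absolute constant. Any learner, efficient or not, that succeeds with probability at least $3/4$ on every $D_x$ needs*
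$$N\ge\frac1{448\,k^4\,\epsilon\,\nu^2(20\epsilon)^{2\kappa}}$$
*sentences.*

*Proof.* Let $\mathcal E_x$ be the event that the hypothesis omits $y^x_{0k}$, and omits at most $2^k/4+1$ of the $2^k$ strings in $Y_{0k}$ that begin with $s_0$. Each of these strings other than $y^x_{0k}$ has probability $4\epsilon2^{-k}$ under $D_x$, so success implies $\mathcal E_x$.

Any one hypothesis satisfies $\mathcal E_x$ for at most half of all $x$. So for some $x$, the event has probability at most $1/2$ when the sample comes from $D_*$. The variation distance between $D_x^N$ and $D_*^N$ is then at least $1/4$.

On the other hand, since $2^{-k}\le\beta^2$,
$$h^2:=\sum_w\left(\sqrt{D_x(w)}-\sqrt{D_*(w)}\right)^2\le20\epsilon k^4\beta^2+8\epsilon2^{-k}\le28\epsilon k^4\beta^2 .$$
The variation distance between the product distributions is at most $\sqrt{Nh^2}$ [Tsy09, Section 2.4]. The bound follows. QED

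On this family, for fixed $\kappa$, Theorems 5 and 6 both give $\nu^{-2}\epsilon^{-1-2\kappa}$ up to logarithmic factors. At $\kappa=0$ this shows that the factor $1/(\epsilon\nu^2)$ in Clark's bound cannot be improved by more than logarithmic factors.

## 8 Discussion

We know of no earlier work that settles the question about separability in [Cla06]. [LI10] enlarges the class of languages by reducing it to Clark's, and [SY16] gives PAC results for other distributional classes under its own assumptions on the distribution.

The closest work to Section 6 concerns decision problems. Syntactic congruence is decidable for NTS languages [Sen85] and for the wider class of Clark-congruential languages [KK18]. The restriction to irreducible contexts is used in [KK18], following [AB92]. [Sen98] reduces a related confluence problem to the equivalence of two-tape automata, and the division ring method comes from [HK91]. Here we need a bound that is linear in $|u|+|v|$, since a quadratic one would give only quasi-polynomial separation. We obtain it by treating the whole right context as a weight and shortening the two sides in turn.

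The results have some limits. Theorems 1 and 2 restrict the scope of a learning guarantee; they do not say that any single language is unlearnable. They also rely on the exponential tails of PCFGs, and we do not know whether some unambiguous NTS language has no separable distribution of any kind. Theorem 6 relies on the requirement that the hypothesis be a subset of the target.

Theorems 4 and 5 cover every unambiguous NTS PCFG of finite expected length, with a sample size polynomial in $1/\epsilon$, but the polynomial depends on the PCFG. Some measure of separation has to remain in any such result. The grammars of Section 7.2 have all of their other parameters bounded by $\mathcal O(k^2)$, and still require $2^{\Omega(k)}$ sentences at constant error.

## References

[AB92] J.-M. Autebert and L. Boasson. The equivalence of pre-NTS grammars is decidable. *Mathematical Systems Theory*, 25:61–74, 1992.

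[BS85] L. Boasson and G. Sénizergues. NTS languages are deterministic and congruential. *J. Comput. Syst. Sci.*, 31(3):332–342, 1985.

[Cla06] A. Clark. PAC-learning unambiguous NTS languages. In *Proceedings of ICGI*, LNAI 4201, pages 59–71, 2006.

[CT04] A. Clark and F. Thollard. PAC-learnability of probabilistic deterministic finite state automata. *Journal of Machine Learning Research*, 5:473–497, 2004.

[HK91] T. Harju and J. Karhumäki. The equivalence problem of multitape finite automata. *Theor. Comput. Sci.*, 78(2):347–355, 1991.

[KK18] M. Kanazawa and T. Kappé. Decision problems for Clark-congruential languages. In *Proceedings of ICGI*, 2018. arXiv:1805.04402.

[LI10] F. M. Luque and G. Infante-Lopez. PAC-learning unambiguous $k,l$-NTS$^{\le}$ languages. In *Proceedings of ICGI*, 2010.

[Neu49] B. H. Neumann. On ordered division rings. *Trans. Amer. Math. Soc.*, 66:202–252, 1949.

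[Pos46] E. L. Post. A variant of a recursively unsolvable problem. *Bull. Amer. Math. Soc.*, 52:264–268, 1946.

[RST98] D. Ron, Y. Singer, and N. Tishby. On the learnability and usage of acyclic probabilistic finite automata. *J. Comput. Syst. Sci.*, 56(2):133–152, 1998.

[Sen85] G. Sénizergues. The equivalence and inclusion problems for NTS languages. *J. Comput. Syst. Sci.*, 31(3):303–331, 1985.

[Sen98] G. Sénizergues. A polynomial algorithm testing partial confluence of basic semi-Thue systems. *Theor. Comput. Sci.*, 192(1):55–75, 1998.

[Soa87] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[SY16] C. Shibata and R. Yoshinaka. Probabilistic learnability of context-free grammars with basic distributional properties from positive examples. *Theor. Comput. Sci.*, 620:46–72, 2016.

[Tsy09] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
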